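# Compatible Features for Log-Linear Policies: Dimension Bounds and a Hyperfiniteness Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for the natural policy gradient (NPG) and Q-NPG methods with log-linear policies hold up to the error with which a policy's own features fit its advantage or Q-function. Adding features improves the fit, but it also creates new policies that must be fitted. We ask how many features are needed to make this error small over the whole policy class, when they may be tailored to the Markov decision process (MDP). For discounted MDPs on a graph of bounded degree, the worst-case answer is exponential in the size of the pieces into which the graph can be cut by deleting few edges, until it reaches the tabular order. Consequently, a dimension independent of the number of states suffices for a class of graphs if and only if the class is hyperfinite. Large $D$-dimensional tori need $\exp(\tilde\Theta(\epsilon^{-D}))$ features for error $\epsilon$. Every expander carries a two-action MDP in which a small constant error requires a constant fraction of the tabular dimension.

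**Keywords:** discounted Markov decision process, natural policy gradient, log-linear policy, compatible function approximation, hyperfinite graph.

## 1 Introduction

The NPG method (Kakade, 2001) updates a policy by regressing its advantage function on its score function (Sutton et al., 2000). For log-linear policies, one feature map therefore defines the policies and also approximates their values. Agarwal et al. (2021) proved that NPG and its variant Q-NPG converge up to a floor determined by the regression error. Yuan et al. (2023) and Alfano and Rebeschini (2022) obtained linear rates, and Nanda and Chen (2026) gave a rate free of distribution mismatch coefficients. Each of these results is informative only when the approximation error is small.

The error vanishes for tabular features and for low-rank MDPs (Jin et al., 2020). Many MDPs are instead sparse: each state has few successors, and the transition matrices have high rank. Here the obvious way to reduce the error is circular. A feature added to fit one Q-function enlarges the policy class, and the new policies have new Q-functions. Does this process stop before the features become tabular?

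We answer this question for transition graphs of bounded degree. It can always be stopped early if the graph falls into small pieces after a small fraction of its edges is deleted. Otherwise there are MDPs on which no choice of features stops it early.

### 1.1 Outline and Contributions

Section 2 fixes the notation, and Section 3 defines the compatible dimension.

Section 4 contains the main results. Theorems 1 and 2 bound the compatible dimension from above and below by the same graph parameter. They yield a necessary and sufficient condition for bounded dimension (Corollary 1), and a tight $\Omega(|\mathcal S|)$ bound on every expander (Corollary 2). The lower bounds apply to arbitrary real features, to both NPG and Q-NPG, and to norm-constrained parameters.

Section 5 determines the exponent on tori and derives a guarantee for Q-NPG that is independent of the number of states. Section 6 discusses earlier work. The appendices contain the proofs.

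## 2 Preliminaries on Markov Decision Processes

Let $G$ be a graph with $n$ vertices and maximum degree at most $\Delta\ge1$. An *MDP on $G$* has as states the vertices of $G$ and a cost-free absorbing state $\bot$. Its action set $\mathcal A$ has at most $a_{\max}$ elements, where $a_{\max}\ge2$. Costs lie in $[0,1]$, and the discount factor is $\gamma\in(0,1)$. From a vertex, the process may stay, move to a neighbor, or *terminate* by moving to $\bot$. We write $V$, $Q$ and $A=Q-V$ for the usual value, state-action value and advantage functions.

Throughout, $c$ and $C$ are positive constants that depend only on $\Delta$, $\gamma$ and $a_{\max}$. They may change between occurrences.

**Visitation probabilities.** Let $\rho$ be uniform on the vertices and $\nu$ uniform on vertex-action pairs. We write $d^\pi$ for the discounted state visitation distribution of $\pi$ started from $\rho$. We write $\tilde d^{\,\pi}$ for the discounted state-action visitation distribution with $(s_0,a_0)\sim\nu$. Thus $\tilde d^{\,\pi}\ge(1-\gamma)\nu$.

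**Policy parametrization.** Features $\phi_{s,a}\in\mathbb R^m$, $m\ge1$, define the policies $\pi_{s,a}(\theta)\propto\exp(\phi_{s,a}^\top\theta)$. Put $\bar\phi_{s,a}(\theta)=\phi_{s,a}-\mathbb E_{a'\sim\pi_s(\theta)}\phi_{s,a'}$, and
$$
L_Q(w,\theta,\zeta)=\mathbb E_{\zeta}\big(w^\top\phi_{s,a}-Q_{s,a}(\theta)\big)^2,\qquad
L_A(w,\theta,\zeta)=\mathbb E_{\zeta}\big(w^\top\bar\phi_{s,a}(\theta)-A_{s,a}(\theta)\big)^2 .
$$

**NPG and Q-NPG.** Both methods set $\theta^{(k+1)}=\theta^{(k)}-\eta_kw^{(k)}$. The direction $w^{(k)}$ approximately minimizes $L_A$ (for NPG) or $L_Q$ (for Q-NPG) under $\tilde d^{\,\pi(\theta^{(k)})}$.

Suppose that in every iteration of Q-NPG the minimal loss is at most $\epsilon_{\rm approx}$ and the expected excess loss is at most $\epsilon_{\rm stat}$. Take $\theta^{(0)}=0$, $\eta_0\ge\frac{1-\gamma}{\gamma}\log|\mathcal A|$ and $\eta_{k+1}\ge\eta_k/\gamma$. Yuan et al. (2023, Theorem 3) prove that
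$$
\mathbb EV_\rho(\pi^{(k)})-V_\rho(\pi^*)\le\frac{2(1-1/\vartheta_\rho)^k}{1-\gamma}+\frac{2\sqrt{C_\nu}(\vartheta_\rho+1)}{1-\gamma}\big(\sqrt{\epsilon_{\rm stat}}+\sqrt{\epsilon_{\rm approx}}\big).\tag{1}
$$
Here $\vartheta_\rho=\|d^{\pi^*}/\rho\|_\infty/(1-\gamma)$. For $C_\nu$ one may take any bound on $\sum_{s,a}(d^\pi_s\pi'_{s,a})^2/\tilde d^{\,\pi''}_{s,a}$ that is valid for all policies $\pi,\pi',\pi''$.

## 3 The Compatible Dimension

**Definition 1.** Fix $L\in\{L_Q,L_A\}$. A feature map is *$\epsilon$-compatible* with an MDP if
$$\min_wL\big(w,\theta,\tilde d^{\,\pi(\theta)}\big)\le\epsilon\qquad\text{for all }\theta\in\mathbb R^m.$$
The *compatible dimension* $m(G,\epsilon)$ is the least $m$ such that every MDP on $G$ has $\epsilon$-compatible features of dimension at most $m$.

All our statements hold for either choice of $L$. Tabular features give $m(G,\epsilon)\le a_{\max}n$.

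Definition 1 is the approximation assumption of Yuan et al. (2023, Assumptions 5 and 8), required for every initialization. It lies between two requirements whose dimensions are easy to bound.

- *Fitting one prescribed run is cheap.* The first $k$ Q-functions of exact tabular Q-NPG, used as features, reproduce those $k$ iterations with zero error.
- *Fitting all policies is expensive on every graph.* Let action 0 terminate at no cost, and let action 1 stay in place at cost 1. A deterministic policy $p\in\{0,1\}^n$ has $Q_{s,1}=1+\gamma p_s/(1-\gamma)$. Averaging over $p$ shows that a small constant error needs $n/2$ features.

In the second example, the two action indicators are already $0$-compatible. So a lower bound on $m(G,\epsilon)$ cannot come from counting value functions. It must show that the features are forced to generate a rich policy class.

Our lower bounds use a weaker requirement than Definition 1.

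**Definition 2.** A feature map is *$(\epsilon,\Lambda)$-compatible* if there is a nonempty convex set $\mathcal W=-\mathcal W\subseteq\mathbb R^m$ with the following property. For each $\theta\in\Lambda\mathcal W$, there are $w\in\mathcal W$ and a distribution $\zeta\ge(1-\gamma)\nu$ such that $\min\{L_Q,L_A\}(w,\theta,\zeta)\le\epsilon$.

With $\mathcal W=\mathbb R^m$, this is implied by Definition 1. It is also implied by a uniform bound on the transfer error of Q-NPG, which is measured under $d^{\pi^*}\times\mathrm{Unif}_{\mathcal A}$. With $\mathcal W$ a ball, it describes projected regression as in Agarwal et al. (2021). In that case $\Lambda\mathcal W$ contains the parameters reachable from zero with total step size $\Lambda$.

**Definition 3.** For $h\in(0,1]$, let $R(G,h)$ be the least $R$ such that deleting at most $hn$ edges leaves components with at most $R$ vertices each. A class $\mathcal G$ of graphs is *hyperfinite* (Elek, 2007) if $\sup_{G\in\mathcal G}R(G,h)<\infty$ for every $h$.

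## 4 Analysis on Graphs of Bounded Degree

### 4.1 Upper Bound

**Theorem 1.** *Let $\epsilon\in(0,1/2]$ and $R=R(G,c\epsilon^{C})$. Then*
$$m(G,\epsilon)\le(R/\epsilon)^{CR}.$$
*The bound is attained by one-hot features.*

The features record the position of a state in its piece, together with a rounded description of the whole piece. Pieces with the same description then receive the same policy, whatever $\theta$ is.

### 4.2 Lower Bound

Our main result shows that general real features cannot avoid the exponential dependence on $R$.

**Theorem 2.** *For every $G$ and $h\in(0,1]$, there is a two-action MDP on $G$ for which every $(ch^3,C)$-compatible feature map has dimension*
$$m\ge c\min\big\{hn,\;2^{R(G,h)}\big\}.$$
*In particular, $m(G,ch^3)$ satisfies this bound.*

**Corollary 1.** *A class $\mathcal G$ of graphs of degree at most $\Delta$ satisfies $\sup_{G\in\mathcal G}m(G,\epsilon)<\infty$ for every $\epsilon>0$ if and only if it is hyperfinite.*

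Planar graphs of bounded degree have $R(G,h)=O(h^{-2})$ (Lipton and Tarjan, 1980). Every MDP on such a graph therefore has $\epsilon$-compatible features of dimension $\exp(\mathrm{poly}(1/\epsilon))$, with no smoothness assumption on its costs or transitions. Expanders lie at the other extreme.

**Corollary 2.** *Suppose that every set $U$ of at most $n/2$ vertices has at least $h|U|$ outgoing edges, where $h\in(0,1]$. Then $chn\le m(G,\epsilon)\le a_{\max}n$ for all $\epsilon\le ch^3$.*

We note three properties of these lower bounds.

- The error level does not depend on $n$. The error is a mean square, so the features may be arbitrarily chosen and may fail on a constant fraction of the states.
- The constant $\Lambda=C$ does not depend on $n$ or $h$. The obstruction is therefore not caused by the unbounded parameters that geometric step sizes produce.
- The discount factor is any fixed number in $(0,1)$, and the hard MDP is an optimal stopping problem.

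## 5 Analysis on Lattices

Theorems 1 and 2 evaluate $R(G,\cdot)$ at different powers of the error. On lattices the powers can be matched.

**Theorem 3.** *Let $G$ be a $D$-dimensional torus with $n$ vertices and equal sides of length at least 3, and let $\Delta=2D$. For $0<\epsilon\le c$,*
$$
c\min\big\{n,\;e^{c\epsilon^{-D}}\big\}\;\le\;m(G,\epsilon)\;\le\;\min\big\{a_{\max}n,\;e^{C\epsilon^{-D}\log(1/\epsilon)}\big\}.
$$

Thus even a long cycle can require exponentially many features in $1/\epsilon$. On the positive side, every quantity in (1) becomes independent of $n$.

**Corollary 3.** *Let $0<\epsilon\le c$. Every non-terminating MDP on such a torus has features of dimension at most $e^{C\epsilon^{-D}\log(1/\epsilon)}$ for which Q-NPG, run as in Section 2, satisfies*
$$\mathbb EV_\rho(\pi^{(k)})-V_\rho(\pi^*)\le C(1-c)^k+C\big(\sqrt{\epsilon_{\rm stat}}+\sqrt\epsilon\big).$$

### 5.1 Discussion on the Scope of the Bounds

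The upper bounds are existence results, since the features are built from the MDP. The lower bounds hold against features built with the same knowledge.

The lower bounds concern the approximation assumption as a property of the feature map. They do not say that a particular run of NPG fails. They also use that both actions have positive weight in the loss, as they do under $\tilde d^{\,\pi}$. Losses that weight only the actions of the current or optimal policy are not covered. We have not optimized the constants, and those in the lower bounds are very small.

## 6 Related Work

### 6.1 Technical Contribution and Novelty

The upper bound combines approximate bisimulation (Givan et al., 2003; Li et al., 2006) with the classification of the pieces of a hyperfinite graph. The latter is standard in property testing (Newman and Sohler, 2013).

The main work is in the lower bound, which has three parts.

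- **Policy evaluation computes Boolean gates.** In the hard MDP, compatibility forces the nearly deterministic log-linear policies to be approximately closed under XOR and under shifts along edges. The softmax restores the signal after each gate, in the spirit of von Neumann (1956).
- **The gates increase dimension.** This resembles dimension expansion (Lubotzky and Zelmanov, 2008). Here, however, each gate may corrupt a constant fraction of the states, and only small sets are known to expand. We use an estimate for walks among random traps, of the kind studied by Donsker and Varadhan (1979).
- **A fixed point replaces iteration.** Repeating the gates would accumulate their errors. We instead choose a distribution over policies that is extremal at its own state-dependent scale, and apply a single formula to it. The scale is defined through ridge leverage scores (Alaoui and Mahoney, 2015). The equilibrium is modeled on maximal lotteries (Fishburn, 1984).

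### 6.2 Representation Assumptions in Reinforcement Learning

Most lower bounds for linear function approximation take accurate features as given and bound the cost of learning with them. Du et al. (2020) do so for sample complexity. Karimi and Tan (2025) do so for computation, with softmax policies defined by a second feature map. Chen and Jiang (2019) observe that closure assumptions are not monotone in the function class, and they relate closure of piecewise constant classes to bisimulation.

Approximation assumptions over all parameters are common in policy gradient analysis (e.g., Liu et al., 2020, Assumption 4.4). The closest study of their strength that we know is by Naskar et al. (2026). They show that a uniform transfer error bound, combined with uniform Fisher non-degeneracy, makes every policy in the class nearly optimal. We make no assumption on the Fisher matrix, and we bound the dimension that the approximation assumption alone requires. To our knowledge, this dimension has not been characterized before.

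| Setting | Policies fitted | Dimension |
|---|---|---|
| Tabular (Agarwal et al., 2021) | all | states × actions |
| Linear MDP (Jin et al., 2020) | all | dimension of the model |
| Hyperfinite classes (this work) | log-linear | bounded in $n$ |
| Other classes of bounded degree (this work) | log-linear | unbounded |
| Large $D$-dimensional tori (this work) | log-linear | $\exp(\tilde\Theta(\epsilon^{-D}))$ |
| Expanders (this work) | log-linear | $\Theta(n)$ |

## 7 Conclusion and Discussion

For sparse MDPs, the worst-case cost of a uniformly small compatible approximation error is governed by how the transition graph fragments. Planar and lattice dynamics admit features of dimension independent of the number of states. Expanding dynamics can force essentially tabular features.

It remains open to match the powers of the error in Theorems 1 and 2, and to close the logarithmic gap in Theorem 3. It would also be interesting to know whether neural policies, whose tangent features vary with $\theta$, face a similar obstruction.

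## Appendix A. Proof of Section 4.1

### A.1 The Block Feature Lemma

**Lemma 1.** *Delete edges of $G$ so that all components have at most $R$ vertices, and let $\partial$ be the set of endpoints of the deleted edges. Let $\epsilon\le1/2$, and suppose that*
$$\Gamma:=\frac1n\sum_s\gamma^{\operatorname{dist}(s,\partial)}\le\frac{(1-\gamma)^4\epsilon}{8}.$$
*Then every MDP on $G$ has one-hot $\epsilon$-compatible features of dimension at most $(R/\epsilon)^{CR}$.*

*Proof.* Put $\varrho=(1-\gamma)^2\sqrt\epsilon/(2\Delta+4)$. Define a second MDP by removing the transitions along deleted edges, and rounding all costs and all remaining vertex-to-vertex probabilities down to multiples of $\varrho$. The lost probability goes to $\bot$. Denote the values of this MDP by $\hat Q$ and $\hat V$.

Number the vertices in each component. Two components have the same *type* if their rounded MDPs agree under these numberings. There are at most $R\,(R(1+1/\varrho))^{(\Delta+2)a_{\max}R}$ types. Let $\phi_{s,a}$ be the indicator vector of the triple (type, number of $s$, action $a$), and let $\phi_{\bot,a}=0$. The dimension is at most $(R/\epsilon)^{CR}$.

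A log-linear policy acts identically on components of the same type. Hence for every $\theta$ there is $w$ with $\hat Q_{s,a}(\theta)=w^\top\phi_{s,a}$.

Apply one Bellman backup to $\hat V$ in each of the two MDPs. The original backup exceeds the rounded one by a nonnegative amount. This amount is at most $(\Delta+2)\varrho/(1-\gamma)$ outside $\partial$, and at most $1/(1-\gamma)$ on $\partial$. Summing along trajectories of the original MDP gives
$$0\le Q_{s,a}-\hat Q_{s,a}\le e(s):=\frac{(\Delta+2)\varrho+\gamma^{\operatorname{dist}(s,\partial)}}{(1-\gamma)^2}.$$
So the residuals of both $L_Q$ and $L_A$ are at most $e(s)$ in absolute value, and they vanish at $\bot$.

A trajectory that starts at distance $j$ from $\partial$ is at distance at least $j-t$ at time $t$, unless it has terminated. Since $(1-\gamma)\sum_t\gamma^t\gamma^{2(j-t)_+}\le2\gamma^j$, both losses are at most
$$\frac{2(\Delta+2)^2\varrho^2+4\Gamma}{(1-\gamma)^4}\le\epsilon.\qquad\square$$

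### A.2 Proof of Theorem 1

If at most $hn$ edges are deleted, then $\Gamma\le2h(\Delta+1)^j+\gamma^j$ for every integer $j\ge0$. Take the least $j$ with $\gamma^j\le(1-\gamma)^4\epsilon/16$. Then $h=c\epsilon^C$ makes the first term at most $(1-\gamma)^4\epsilon/16$ as well, and Lemma 1 applies. $\square$

## Appendix B. Closed Families of Sign Vectors

This appendix does not involve MDPs. Vector norms are Euclidean, and products of vectors are coordinatewise.

### B.1 Escaping Walks and Random Labels

Consider a graph of degree at most $\Delta$ on a set $X$ of $N$ vertices. Let $g_1,\dots,g_b$, with $b=2\Delta$, be permutations of $X$ that send each vertex to itself or to a neighbor. The list may contain repetitions and the identity, and we require it to be closed under inversion.

A *word* $\mathbf g$ is a sequence of $j\le\ell$ of these permutations. Applying them in order to $s=s_0$ gives a path $s_0,\dots,s_j$, whose endpoint we denote by $\mathbf gs$. We consider random words whose law is unchanged by reversing the word and inverting each letter. For $U\subseteq X$, let
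$$E_U(s,s')=\Pr(\text{the path from }s\text{ lies in }U\text{ and ends at }s').$$
Put $\kappa=2^{-12}$. For integers $\ell,R\ge1$, the random word is an *$(\ell,R)$-escaping walk* if $\|E_U\|_{\rm op}\le\kappa$ whenever $|U|\le R$.

Fix such a walk, and set
$$q=\Delta^4\kappa^{-4},\qquad t_*=\max\{\kappa^{-2},\,N2^{-R}\}.$$
Given labels $\xi:X\to\{0,\dots,q-1\}$, let $I_{\mathbf g}(s,s')$ indicate that the paths from $s$ and $s'$ carry the same sequence of labels. For $M\in\mathbb R^{X\times X}$, define
$$(TM)(s,s')=\mathbb E\big[I_{\mathbf g}(s,s')\,M(\mathbf gs,\mathbf gs')\big].$$

**Lemma 2.** *There are labels $\xi$ such that $\|TM\|_F^2\le5\kappa^2N$ for every $M$ with entries in $[0,t_*^{-1/2}]$ and $\|M\|_F^2\le N$.*

*Proof.* As a matrix indexed by pairs, $T$ is nonnegative, symmetric and substochastic, and hence a contraction. It does not connect diagonal pairs to off-diagonal pairs. Let $O$ be the indicator of the off-diagonal pairs. Then $\langle O,T^{2R}O\rangle$ is the sum over $s\ne s'$ of the probability that the two paths carry the same labels along $2R$ consecutive independent words.

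Choose the labels independently and uniformly. Fix the words, and suppose that the path from $s$ visits $r$ distinct vertices. The two paths never occupy the same vertex at the same time, so each of these $r$ vertices must share its label with a specified other vertex. The graph of these constraints has a spanning forest with at least $r/2$ edges. The constraints therefore hold with probability at most $q^{-r/2}$.

The visited set is connected and contains $s$, and there are at most $\Delta^{2r}$ such sets of size $r$. If $r\le R$, the path stays in a given such set with probability at most $\sqrt r\,\kappa^{2R}$. Hence
$$\mathbb E_\xi\langle O,T^{2R}O\rangle\le N^2\Big(\kappa^{2R}\sum_{r\ge1}\sqrt r\,\big(\Delta^2q^{-1/2}\big)^r+q^{-R/2}\Big)\le2N^2\kappa^{2R}.$$
Fix labels for which $\langle O,T^{2R}O\rangle\le2N^2\kappa^{2R}$.

Split $M$ into its diagonal part $M_0$ and its off-diagonal part $M_1$. We have $\|TM_0\|_F^2\le N/t_*\le\kappa^2N$. Hölder's inequality in an eigenbasis of $T$, followed by the entrywise bound $M_1\le t_*^{-1/2}O$, gives
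$$\|TM_1\|_F^2\le N^{1-1/R}\langle M_1,T^{2R}M_1\rangle^{1/R}\le\kappa^2N\,(2N/t_*)^{1/R}\le4\kappa^2N.$$
The matrices $TM_0$ and $TM_1$ have disjoint supports, so the two bounds add. $\square$

### B.2 Residual Variance

Let $x$ be a random vector in $\{\pm1\}^X$ on a finite probability space, and let $K=\mathbb E[xx^\top]$. For $t>0$, define
$$v_t(x;s)=\big[tK(K+tI)^{-1}\big]_{ss}.$$
This quantity is jointly continuous in $t$ and the law of $x$. It increases strictly from 0 to 1 as $t$ runs over $(0,\infty)$, and $v_{t/2}\ge v_t/2$. Solving two quadratic problems gives
$$
v_t(x;s)=\min_{a\in\mathbb R^X}\Big\{\mathbb E(x_s-a^\top x)^2+t\|a\|^2\Big\}
=\max_{\beta}\Big\{2\mathbb E[\beta x_s]-\mathbb E\beta^2-\tfrac1t\|\mathbb E[\beta x]\|^2\Big\},\tag{2}
$$
where $\beta$ ranges over real random variables.

The first formula shows that $v_t$ is concave in the law of $x$. The maximizer in the second is $\beta=(I+\Sigma/t)^{-1}x_s$, where $\Sigma=\sum_{s'}x_{s'}\otimes x_{s'}$ acts on $L^2$. It satisfies
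$$\mathbb E[\beta x_s]=\mathbb E\beta^2+\tfrac1t\|\mathbb E[\beta x]\|^2=v_t(x;s).\tag{3}$$

The next lemma shows that $v$ is stable even when every vertex has its own scale.

**Lemma 3.** *For jointly distributed random sign vectors $y,z$ and any positive numbers $(t_s)_{s\in X}$,*
$$\sum_sv_{t_s}(y;s)\ge\tfrac14\sum_sv_{t_s}(z;s)-3\,\mathbb E\|y-z\|^2.$$

*Proof.* By rounding each $t_s$ down, it suffices to prove the claim with $\frac12$ in place of $\frac14$ when all $t_s$ are integer powers of 2.

Let $e=y-z$, and let $\beta_s$ be the maximizer in (2) for $v_{t_s}(z;s)$. Use $\beta_s/2$ in the maximum that defines $v_{t_s}(y;s)$. We have $\beta_se_s\ge-\beta_s^2/4-e_s^2$ and $\|\mathbb E[\beta_sy]\|^2\le2\|\mathbb E[\beta_sz]\|^2+2\|\mathbb E[\beta_se]\|^2$. Together with (3), these give
$$v_{t_s}(y;s)\ge\tfrac12v_{t_s}(z;s)-\mathbb Ee_s^2-\tfrac1{2t_s}\|\mathbb E[\beta_se]\|^2.$$

Let $\Sigma$ be the operator associated with $z$. Grouping the vertices by the value of $t_s$, we get
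$$\sum_s\frac{\beta_s\otimes\beta_s}{t_s}\preceq\sum_{j\in\mathbb Z}2^{-j}\Sigma\,(I+2^{-j}\Sigma)^{-2}\preceq4I,$$
because $\sum_j\min\{2^{-j}u,\,2^j/u\}\le4$ for every $u>0$. Applying this to each coordinate of $e$ gives $\sum_st_s^{-1}\|\mathbb E[\beta_se]\|^2\le4\,\mathbb E\|e\|^2$. Summing over $s$ completes the proof. $\square$

**Lemma 4.** *Let $z$ be a random sign vector, let $\mathbb E\beta^2\le1$, and put $u=\mathbb E[\beta z]$. The product $Z$ of $k$ independent copies of $z$ satisfies*
$$v_t(Z;s)\ge\frac{1-(1-u(s)^2)^k}{1+k\|u\|^2/t}.$$

*Proof.* Let $K=\mathbb E[zz^\top]$. Then $\mathbb E[ZZ^\top]$ is the entrywise power $K^{\circ k}$. By the Cauchy–Schwarz inequality, $K-uu^\top\succeq0$. By the Schur product theorem, the matrix $S=K^{\circ k}-(K-uu^\top)^{\circ k}$ satisfies $0\preceq S\preceq K^{\circ k}$.

Its diagonal entries are $1-(1-u(s)^2)^k$, so $\|S\|_{\rm op}\le\operatorname{tr}S\le k\|u\|^2$. The map $K\mapsto tK(K+tI)^{-1}$ is operator monotone, and $tS(S+tI)^{-1}\succeq S/(1+\|S\|_{\rm op}/t)$. The claim follows. $\square$

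### B.3 The Dimension Lemma

Fix the labels of Lemma 2. Call a nonempty family $\mathcal F\subseteq\{\pm1\}^X$ *$\delta$-closed* if each of the following vectors differs from some member of $\mathcal F$ in at most $\delta N$ coordinates:

- $xy$, for $x,y\in\mathcal F$;
- $x\circ g_i$, for $x\in\mathcal F$ and $i\le b$;
- $\varsigma\circ\xi$, for any $\varsigma:\{0,\dots,q-1\}\to\{\pm1\}$.

**Lemma 5.** *Let $\mathcal F$ be $\delta$-closed with $\delta\le2^{-32}/\ell$. Let $Y\subseteq\mathbb R^X$ be a subspace with $\operatorname{dist}(x,Y)^2\le2^{-13}N$ for all $x\in\mathcal F$. Then*
$$\dim Y\ge2^{-13}\min\{2^{-24}N,\,2^R\}.$$

*Proof.* Put $\alpha=2^{-10}$ and $k=2^{16}$.

*Step 1: an extremal distribution.* For a law $\mu$ on $\mathcal F$, let $t_s(\mu)$ be the unique solution of $v_t(\mu;s)=\alpha$. It depends continuously on $\mu$. The function $\sum_sv_{t_s(\mu)}(\mu';s)$ is continuous in $(\mu,\mu')$ and concave in $\mu'$. By Kakutani's fixed point theorem, there is a law $\mu$ for which $\mu'=\mu$ is a maximizer. Let $x\sim\mu$ and $t_s=t_s(\mu)$. Then
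$$\sum_sv_{t_s}(y;s)\le\alpha N\qquad\text{for every random }y\in\mathcal F.\tag{4}$$
We claim that at least $N/4$ vertices have $t_s<t_*$. Suppose not. Steps 2 and 3 derive a contradiction.

*Step 2: transport along the walk.* Let $\beta_s$ be the maximizer for $v_{t_s}(x;s)$, divided by $\sqrt\alpha$. Put $u_s=\mathbb E[\beta_sx]\in\mathbb R^X$. By (3),
$$\mathbb E\beta_s^2\le1,\qquad u_s(s)=\sqrt\alpha,\qquad\|u_s\|^2\le t_s,\qquad\|u_s\|_\infty\le1.$$
Thus Lemma 2 applies to $M(s,s')=\mathbf 1\{t_s\ge t_*\}\,|u_s(s')|/\sqrt{t_s}$.

Draw a word $\mathbf g$ and uniformly random sign functions $\varsigma_0,\dots,\varsigma_\ell$ on the labels, independently of each other and of $x$. With $s_0,\dots,s_j$ the path from $s$, define
$$\chi(s)=\prod_{i=0}^j\varsigma_i(\xi(s_i)),\qquad z(s)=\chi(s)\,x(\mathbf gs),\qquad\bar\beta_s=\mathbf 1\{t_*\le t_{\mathbf gs}\le t_s\}\,\chi(s)\,\beta_{\mathbf gs}.$$
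Then $\mathbb E\bar\beta_s^2\le1$ and $\mathbb E[\chi(s)\chi(s')\mid\mathbf g]=I_{\mathbf g}(s,s')$. So the vector $\bar u_s=\mathbb E[\bar\beta_sz]$ has entries
$$\bar u_s(s')=\mathbb E\big[\mathbf 1\{t_*\le t_{\mathbf gs}\le t_s\}\,I_{\mathbf g}(s,s')\,u_{\mathbf gs}(\mathbf gs')\big].$$

This gives $|\bar u_s(s')|\le\sqrt{t_s}\,(TM)(s,s')$, and therefore $\sum_s\|\bar u_s\|^2/t_s\le5\kappa^2N$. At most $N/16$ vertices have $\|\bar u_s\|^2>80\kappa^2t_s$.

On the diagonal, $\bar u_s(s)=\sqrt\alpha\,\psi_s$ with $\psi_s=\Pr(t_*\le t_{\mathbf gs}\le t_s)$. For uniform $s$, the pair $(s,\mathbf gs)$ is exchangeable. By our supposition, the average of $\psi_s$ is thus at least $\frac12-\frac14$. Hence at least $N/8$ vertices have $\psi_s\ge\frac18$.

Since $\alpha/64=1/k$ and $80k\kappa^2\le1$, at least $N/16$ vertices satisfy both
$$\bar u_s(s)^2\ge1/k\qquad\text{and}\qquad k\|\bar u_s\|^2\le t_s.\tag{5}$$

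*Step 3: multiply and return to $\mathcal F$.* Let $Z$ be the product of $k$ independent copies of $z$. By Lemma 4, $v_{t_s}(Z;s)\ge(1-1/e)/2\ge1/4$ wherever (5) holds. Thus $\sum_sv_{t_s}(Z;s)\ge N/64$.

Write $\mathrm d(\cdot)$ for the Hamming distance to $\mathcal F$, divided by $N$. For arbitrary sign vectors $y,y'$, closure gives
$$\mathrm d(yy')\le\mathrm d(y)+\mathrm d(y')+\delta,\qquad\mathrm d(y\circ g_i)\le\mathrm d(y)+\delta.$$
The vector $z$ is obtained from $x\cdot(\varsigma_j\circ\xi)$ in $j$ rounds. Each round composes with one letter, taken in reverse order, and multiplies by one vector $\varsigma_i\circ\xi$. So $\mathrm d(z)\le(3\ell+2)\delta$ and $\mathrm d(Z)\le6k\ell\delta$.

Let $y$ be a member of $\mathcal F$ nearest to $Z$. Then $\|y-Z\|^2\le24k\ell\delta N$, and Lemma 3 gives
$$\sum_sv_{t_s}(y;s)\ge\frac N{256}-72k\ell\delta N\ge\frac N{512}>\alpha N.$$
This contradicts (4) and proves the claim.

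*Step 4: the dimension.* By the claim, the matrix $H=t_*K(K+t_*I)^{-1}$, with $K=\mathbb E[xx^\top]$, has trace at least $\alpha N/4=2^{-12}N$. Bound the trace using $H\preceq t_*I$ on $Y$ and $H\preceq K$ on $Y^\perp$. This gives
$$2^{-12}N\le t_*\dim Y+\mathbb E\operatorname{dist}(x,Y)^2\le t_*\dim Y+2^{-13}N.$$
Hence $\dim Y\ge2^{-13}N/t_*$, as required. $\square$

## Appendix C. Proof of Section 4.2

### C.1 The Stopping Problem

**Lemma 6.** *Suppose that a subgraph of $G$ with $N$ vertices carries an $(\ell,R)$-escaping walk. Then there is a two-action MDP on $G$ such that, for $\Lambda\ge C$ and $0<\epsilon\le cN/(n\ell)$, every $(\epsilon,\Lambda)$-compatible feature map has $m\ge c\min\{N,2^R\}$.*

*Proof.* We use $X$, $g_i$, $b$, $q$ and $\xi$ from Appendix B.

*Step 1: the MDP.* Put
$$\tau=\frac1{10q2^b},\qquad J=11q2^b,\qquad\lambda=\frac{\tau}{200J},\qquad\omega=\gamma\lambda,$$
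and define a matrix $B$ on $X$ by
$$(Bp)(s)=p(s)+\tau\Big(2^b\xi(s)p(s)+\sum_{i=1}^b2^{i-1}p(g_is)\Big).$$
The matrix $B-I$ is nonnegative, with row and column sums at most $1/10$. For $p\in\{0,1\}^X$, the number $(Bp)(s)/\tau$ lies in $\{0,\dots,J\}$. It determines every $p(g_is)$, and it determines $\xi(s)$ when $p(s)=1$.

At $s\in X$, action 0 terminates at no cost. Action 1 costs 1, moves to $s'$ with probability $\lambda B(s,s')$, and otherwise terminates. Outside $X$, both actions terminate at no cost.

Let $p(s)$ be the probability of action 1, and let $Q^p(s)=Q_{s,1}$. Then $Q_{s,0}=0$ and $Q^p=1+\omega B(pQ^p)$ on $X$. Hence $1\le Q^p\le1+2\omega$ and
$$\|Q^p-1-\omega Bp\|_\infty\le3\omega^2.\tag{6}$$

*Step 2: what compatibility provides.* Let $\mathcal K\subseteq\mathbb R^X$ consist of the functions $s\mapsto w^\top(\phi_{s,1}-\phi_{s,0})$ with $w\in\mathcal W$. This set is convex and symmetric. On $X$, the policies with $\theta\in\Lambda\mathcal W$ are $p=\sigma(f)$ with $f\in\Lambda\mathcal K$, where $\sigma$ is the logistic function.

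For either loss, the two residuals at $s$ differ by $w^\top(\phi_{s,1}-\phi_{s,0})-Q^p(s)$. Each has weight at least $(1-\gamma)/(2n)$. So for every $f\in\Lambda\mathcal K$ there is $f'\in\mathcal K$ with
$$\|f'-Q^{\sigma(f)}\|^2\le\omega^4\delta_0N,\qquad\text{where }\delta_0:=\frac{4n\epsilon}{(1-\gamma)N\omega^4}.\tag{7}$$

Say that a statement holds *off $\delta$* if it fails on at most $\delta N$ vertices. By (6), (7) and Markov's inequality,
$$|f'-1-\omega B\sigma(f)|\le4\omega^2\quad\text{off }\delta_0.\tag{8}$$
Taking $f=0$ gives $f_\circ\in\mathcal K$ with $\frac12\le f_\circ\le2$ off $\delta_0$.

Let $\mathcal P$ be the set of $p\in\{0,1\}^X$ for which some *witness* $f\in\Lambda\mathcal K$ satisfies $|\sigma(f)-p|\le\omega$ off $2\delta_0$. If $\Lambda\ge2\log(1/\omega)$, then $0\in\mathcal P$, with witness $-\Lambda f_\circ$. Each coordinate of $p$ affects at most $b+1$ coordinates of $Bp$. So by (8), each $p\in\mathcal P$ has some $k_p\in\mathcal K$ with
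$$|k_p-1-\omega Bp|\le6\omega^2\quad\text{off }(2b+3)\delta_0.\tag{9}$$

*Step 3: thresholding.* In this step and the next, $C$ does not depend on $\Lambda$. Distances between Boolean vectors are normalized Hamming distances.

**Claim.** *Let $F=a+\sum_{j=0}^Ja_jBp_j$, with $p_j\in\mathcal P$ and $|a|,|a_j|\le2$. Let $r\in\{0,1\}^X$ satisfy $(2r-1)F\ge\tau/2$ off $\delta'$. If $\Lambda\ge C(1+\delta'/\delta_0)$, then $r$ is within $\delta'+C\delta_0$ of $\mathcal P$.*

To prove the claim, put
$$f=ak_0+\sum_ja_j\,\frac{k_{p_j}-k_0}{\omega}\in C\mathcal K.$$
By (9), $|f-F|\le24(J+2)\omega\le\tau/4$ off $C\delta_0$. Hence $(2r-1)f\ge\tau/4$ outside a set $\mathcal E$ of at most $\delta''N$ vertices, where $\delta''=\delta'+C\delta_0$ and $C\ge1$.

Let $u$ be uniform on $[0,\tau/16]$, and put $\iota=\tau\delta_0/(64\delta'')$. Consider a vertex with $\frac12\le f_\circ\le2$.

- If it lies outside $\mathcal E$, then $(2r-1)(f-uf_\circ)\ge\tau/8\ge\iota$.
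- If it lies in $\mathcal E$, then $|f-uf_\circ|<\iota$ with probability at most $64\iota/\tau=\delta_0/\delta''$.

So some value of $u$ gives $|f-uf_\circ|\ge\iota$ off $2\delta_0$. The function $\iota^{-1}\log(1/\omega)\,(f-uf_\circ)$ lies in $\Lambda\mathcal K$, and it is a witness for $\mathbf 1\{f>uf_\circ\}$. This member of $\mathcal P$ equals $r$ off $\delta''+\delta_0$, which proves the claim.

*Step 4: closure.* We apply the claim three times. In each case $\delta'\le C\delta_0$, so a constant $\Lambda$ suffices. Let $p,p'\in\mathcal P$.

(a) Take $F=Bp-(j-\frac12)\tau$ for $0\le j\le J$. Each vector $r_j=\mathbf 1\{Bp\ge j\tau\}$ is then within $C\delta_0$ of some $p_j\in\mathcal P$. This includes the all-ones vector $r_0$.

(b) Let $r(s)$ be any Boolean function of the number $(Bp)(s)$. Then $r=\sum_ja_jr_j$ with $|a_j|\le1$. The function $F=\sum_ja_jBp_j-\frac12$ equals $Br-\frac12$ off $C\delta_0$, and $(2r-1)(Br-\frac12)\ge0.4$. So $r$ is within $C\delta_0$ of $\mathcal P$. This covers $p\circ g_i$. Choosing $p$ close to the all-ones vector, it also covers every Boolean function of $\xi$.

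(c) Take $F=\frac32-Bp-Bp'$. Its margin for $r=\mathrm{NAND}(p,p')$ is at least $0.3$, so $r$ is within $C\delta_0$ of $\mathcal P$. The same follows for $\mathrm{XOR}(p,p')$, which is a formula with five NAND gates.

Hence $\mathcal F=\{1-2p:p\in\mathcal P\}$ is $C\delta_0$-closed, with $C\ge1$. A small enough $c$ in the hypothesis ensures $C\delta_0\le2^{-32}/\ell$.

*Step 5: the subspace.* We have $\|B^{-1}\|_{\rm op}\le10/9$. Let
$$Y=B^{-1}(\operatorname{span}\mathcal K+\mathbb R\mathbf 1)+\mathbb R\mathbf 1,$$
so that $\dim Y\le m+2\le3m$. Let $p\in\mathcal P$ have witness $f$. Then $\|p-\sigma(f)\|\le(\omega+\sqrt{2\delta_0})\sqrt N$. By (6) and (7),
$$\Big\|B\sigma(f)-\frac{f'-1}{\omega}\Big\|\le\big(3\omega+\omega\sqrt{\delta_0}\big)\sqrt N.$$
Therefore $\operatorname{dist}(1-2p,Y)\le(9\omega+3\sqrt{\delta_0})\sqrt N\le2^{-7}\sqrt N$. Lemma 5 completes the proof. $\square$

### C.2 Proof of Theorem 2

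If $R(G,h)=1$, the bound follows from $m\ge1$. Otherwise put $R=R(G,h)-1$.

Repeatedly remove from the current graph a nonempty set $U$, with $|U|\le R$, that has fewer than $h|U|/2$ edges to the other remaining vertices. This cuts at most $hn/2$ edges in total. Let $G'$ be the induced subgraph that is left, and let $N$ be its number of vertices.

If $N\le hn/\Delta$, then $G'$ has at most $hn/2$ edges. Deleting these as well would leave components of size at most $R$, contrary to the definition of $R(G,h)$. So $N>hn/\Delta$. Moreover, every set $U$ in $G'$ with $|U|\le R$ has at least $h|U|/2$ outgoing edges in $G'$.

Partition the edges of $G'$ into $2\Delta-1$ matchings, and regard each matching as an involution. Together with the identity, these form $g_1,\dots,g_b$. A uniformly random letter has transition matrix $P=I-\mathsf L/(2\Delta)\succeq0$, where $\mathsf L$ is the Laplacian of $G'$.

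We now use the standard Cheeger argument. Let $f$ be supported on a set $U$ with $|U|\le R$. Expansion of the level sets of $f^2$ and the Cauchy–Schwarz inequality give
$$\frac h2\|f\|^2\le\sum_{\{s,s'\}\in E(G')}|f(s)^2-f(s')^2|\le(f^\top\mathsf Lf)^{1/2}\big(2\Delta\|f\|^2\big)^{1/2}.$$
Hence the restriction $P_U$ has norm at most $1-h^2/(16\Delta^2)$.

A word of $\ell=\lceil144\Delta^2/h^2\rceil$ independent uniform letters has $\|E_U\|_{\rm op}=\|P_U^\ell\|_{\rm op}\le e^{-9}<\kappa$. It is therefore an $(\ell,R)$-escaping walk. Since $N/(n\ell)\ge ch^3$, Lemma 6 proves the theorem. $\square$

### C.3 Proof of Corollaries 1 and 2

For a hyperfinite class, Theorem 1 bounds $m(G,\epsilon)$ uniformly. If the class is not hyperfinite, then $R(G,h)$ is unbounded for some $h$. Since $n\ge R(G,h)$, Theorem 2 shows that $m(G,ch^3)$ is unbounded. This proves Corollary 1.

Under the hypothesis of Corollary 2, cutting $G$ into pieces of at most $n/2$ vertices removes at least $hn/2$ edges. Thus $R(G,h/3)>n/2$, and Theorem 2 applies with $h/3$. $\square$

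## Appendix D. Proof of Section 5

### D.1 Proof of Theorem 3

Let $n_0$ be the side length, so that $n=n_0^D$.

For the upper bound, put $j=\lceil16D/((1-\gamma)^5\epsilon)\rceil$. If $n_0<2j$, use tabular features. Otherwise cut each coordinate cycle into arcs with between $j$ and $2j$ vertices. The resulting boxes have at most $(2j)^D$ vertices. Bounding $\gamma^{\operatorname{dist}(s,\partial)}$ by a sum over the coordinates gives
$$\Gamma\le\frac{2D}{j(1-\gamma)}\le\frac{(1-\gamma)^4\epsilon}8.$$
Lemma 1 then gives the stated dimension.

For the lower bound, let the $g_i$ be the unit translations, padded with identities. With $c$ from Lemma 6, put
$$r=\min\big\{\lfloor c/(D\epsilon)\rfloor,\ \lfloor(n_0-1)/2\rfloor\big\},$$
which is at least 1 for small $\epsilon$. Draw a displacement uniformly from $\{-r,\dots,r\}^D$. Carry it out one coordinate at a time, in increasing or decreasing order of the coordinates with equal probability.

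This word has length at most $\ell=Dr$, and its law has the required symmetry. Every entry of $E_U$ is at most $(2r+1)^{-D}$, so $\|E_U\|_{\rm op}\le|U|(2r+1)^{-D}$. Put $R=\lfloor\kappa(2r+1)^D\rfloor$. Lemma 6, with $N=n$, gives $m\ge c\min\{n,2^R\}$; for $R=0$ this is trivial.

If the first term attains the minimum that defines $r$, then $2^R\ge\frac12e^{c\epsilon^{-D}}$. Otherwise $2r+1\ge n_0/2$, and $2^R\ge cn$. $\square$

### D.2 Proof of Corollary 3

The state $\bot$ is unreachable and can be discarded. A vertex can be reached in $t$ steps from at most $(2t+1)^D$ vertices. So every policy satisfies
$$d^\pi_s\le\frac{1-\gamma}n\sum_{t\ge0}\gamma^t(2t+1)^D\le\frac Cn.$$
Together with $\tilde d^{\,\pi}\ge(1-\gamma)\nu$, this gives $\vartheta_\rho\le C$ and $C_\nu\le C$. Apply (1) with the features of Theorem 3 and $\epsilon_{\rm approx}=\epsilon$. $\square$
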